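# On Smooth Orbitals for Antisymmetric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural wave functions such as FermiNet produce an antisymmetric function of $n$ particles by taking determinants of permutation equivariant maps, called orbitals. Training differentiates the orbitals, so it matters how smooth they can be. Hutter (2020) showed that on the line a target with $r+\binom n2$ continuous derivatives is one determinant of $C^r$ orbitals, and asked whether $r$ derivatives are enough.

We determine the exact number. It is $s(n,r)=r+\sum_{j=0}^{n-2}\min(j,r)$, which is linear in $n$ for fixed $r$. We prove that: (i) one derivative fewer is insufficient, in every spatial dimension and for any finite number of determinants; (ii) on the line, $s(n,r)$ derivatives suffice with a single determinant; and (iii) in every dimension they suffice with a bounded number of determinants. We also find the exact threshold for Pfaffians, and the sharp rate at which orbital norms must grow when a rougher target is approximated.

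The starting point is the description by Segol & Lipman (2020) of equivariant polynomials as single-particle monomials with invariant coefficients. We apply it to Taylor expansions at collisions of particles.

## 1 Introduction

A wave function of $n$ identical fermions is a function $\psi(X)$ of $X=(x_1,\ldots,x_n)$, $x_i\in\mathbb R^d$, that changes sign when two particles are exchanged. The standard way to build this into a network is to compute $n$ permutation equivariant maps $\phi_0,\ldots,\phi_{n-1}:\mathbb R^{n\times d}\to\mathbb R^n$, the *orbitals*, and to output $\det[\phi_0,\ldots,\phi_{n-1}]$ or a sum of such terms (Pfau et al., 2020; Hermann et al., 2020). We call such a term a *$C^r$ determinant* if all its orbitals are $C^r$. The kinetic energy involves first or second derivatives, so $r=1,2$ are of particular interest.

Exact representation theorems for this model mostly concern orbitals without derivatives. Pfau et al. (2020) use one determinant with discontinuous orbitals. Hutter (2020) uses one continuous determinant when $d=1$, and Ye et al. (2024) use $dn+1$ continuous determinants for general $d$. At the other extreme, Huang et al. (2023) show that polynomial orbitals can require exponentially many determinants. Other works prove approximation results for related models, uniformly (Dym et al., 2025; Fu, 2026) or in Sobolev norms (Carleo & Rossi, 2026). These do not say whether the orbitals stay smooth in the limit.

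The closest result to ours is Theorem 4 of Hutter (2020). For $d=1$ he divides $\psi$ by the Vandermonde determinant and obtains $C^r$ orbitals from $\psi\in C^{r+n(n+1)/2}$. His proof needs only $r+\binom n2$ derivatives, and we know of no better bound. He leaves open, for $r>0$, whether $\psi\in C^r$ is enough.

We answer this question and find the optimal exponent. For integers $n\ge2$ and $r\ge0$ let

$$
s(n,r)=\min_{0\le p\le n-1}\left\{\binom p2+r(n-p)\right\}=
\begin{cases} rn-\binom{r+1}{2}, & r\le n-1,\\[2pt] r+\binom{n-1}{2}, & r\ge n-2.\end{cases}
\tag{1}
$$

The minimum is attained at $p=\min(r,n-1)$.

**Theorem 1.** *Let $s=s(n,r)$.*

*(i) For every $d$ and $r\ge1$ there is an antisymmetric $C^{s-1}$ function that is not a finite sum of $C^r$ determinants.*

*(ii) For $d=1$, every antisymmetric $C^s$ function is a single $C^r$ determinant.*

*(iii) For every $d$ there is $K=K(n,d,r)$ such that every antisymmetric $C^s$ function is a sum of $K$ determinants of class $C^r$.*

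The answer to Hutter's question is therefore negative for all $n\ge3$ and $r\ge1$. On the positive side, $C^1$ orbitals need only $n-1$ derivatives of the target, and $C^2$ orbitals need $2n-3$ when $n\ge 3$.

The same exponent governs approximation. Define the *cost* of $\sum_l\det[\phi_{l,0},\ldots,\phi_{l,n-1}]$ to be $\sum_l\prod_j\|\phi_{l,j}\|_{C^r(\mathbb B)}$, where $\mathbb B$ is the unit ball.

**Corollary 1.** *Let $1\le k\le s(n,r)$. In the worst case over antisymmetric $\psi$ with $\|\psi\|_{C^k(\mathbb R^{n\times d})}\le1$, the least cost of a uniform $\epsilon$-approximation on $\mathbb B$ is $\Theta(\epsilon^{1-s(n,r)/k})$ as $\epsilon\to0$.*

For even $n$, a *$C^r$ Pfaffian* is the Pfaffian of a $C^r$ equivariant map into skew-symmetric $n\times n$ matrices; see, e.g., Gao & Günnemann (2024).

**Corollary 2.** *Let $n$ be even. Every antisymmetric $C^k$ function is a finite linear combination of $C^r$ Pfaffians if and only if*
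$$k\ge \min_{0\le p<n/2}\left\{\binom{2p}{2}+r\left(\tfrac n2-p\right)\right\}.$$

The algebraic tool comes from Segol & Lipman (2020). To prove universality of equivariant set networks, they showed that equivariant polynomials are combinations of the orbitals $b_\alpha=(x_1^\alpha,\ldots,x_n^\alpha)^T$ with invariant coefficients. Their argument removes one particle from the power sums. Removing all the particles in turn gives the following.

**Theorem 2.** *Every antisymmetric polynomial is a sum of terms*
$$q\cdot\det[b_{\alpha_0},\ldots,b_{\alpha_{n-1}}],\qquad |\alpha_j|\le j,$$
*where each $q$ is an invariant polynomial.*

This is a form of the classical staircase basis (Artin, 1944, for $d=1$), and we claim no novelty for it. Its degrees $0,1,2,\ldots$, truncated at $r$, are the source of (1). Related questions for invariant functions of finite smoothness were studied by Barbançon (1972) and Rumberger (1998), and for $C^\infty$ equivariant maps by Poénaru (1976).

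## 2 Preliminaries

**Orbitals.** The group $S_n$ permutes the rows of $X\in\mathbb R^{n\times d}$ and the entries of $\mathbb R^n$. An orbital satisfies $\phi(\sigma\cdot X)=\sigma\cdot\phi(X)$. An invariant function times an orbital is an orbital, so scalar weights and $C^r$ Jastrow factors add nothing to the model. Functions are real valued, and $C^k$ carries no condition at infinity. A $C^k$ function is *$k$-flat* on a set if all its derivatives of order at most $k$ vanish there.

**Power sums.** The polynomials $\pi_\alpha(X)=\sum_i x_i^\alpha$, $\alpha\in\mathbb N^d$, generate the ring of invariant polynomials (Rydh, 2007, Corollary 8.4).

**Estimates.** Constants in $\lesssim$ may depend on $n,d,r$, on the order of differentiation, and on a bounded set containing $X$. For positive functions $a,\delta$ we write $f\in\mathcal S(a,\delta)$ if $f$ is smooth and $|\partial^\beta f|\lesssim a\,\delta^{-|\beta|}$ for all $\beta$. Then $\mathcal S(a,\delta)\mathcal S(a',\delta)\subset\mathcal S(aa',\delta)$, and a positive $f\in\mathcal S(f,\delta)$ has $1/f\in\mathcal S(1/f,\delta)$. We use two standard facts.

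- **(F1)** If $f\in C^k$, $k\ge1$, vanishes on the hyperplane $\ell=0$, then $f/\ell\in C^{k-1}$. The quotient vanishes on every other hyperplane on which $f$ vanishes.
- **(F2)** Let $f$ be $C^k$ off a closed set $Y$. If $|\partial^\beta f|=o(\operatorname{dist}(\cdot,Y)^{k-|\beta|})$ near each point of $Y$, for all $|\beta|\le k$, then the extension of $f$ by zero is $C^k$ and $k$-flat on $Y$.

**Divided differences.** For $d=1$ let $\Delta=\prod_{i<j}(x_j-x_i)$. For $f\in\mathbb R^n$ and $I\subset[n]$ let
$$f[I]=\sum_{i\in I} f_i\Big/\prod_{j\in I\setminus\{i\}}(x_i-x_j).$$
If $f_i=F(x_i)$, the Hermite–Genocchi formula writes $f[I]$ as an integral of $F^{(|I|-1)}$ over convex combinations of the $x_i$, $i\in I$.

## 3 Polynomial orbitals and determinants

Theorem 2 follows from two lemmas. The first is Lemma 2 of Segol & Lipman (2020), with the degree bound stated in the form we need.

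**Lemma 1.** *A polynomial in $x_1,\ldots,x_m$ that is invariant under permutations of $x_1,\ldots,x_{m-1}$ equals $\sum_{|\alpha|\le m-1}x_m^\alpha q_\alpha$, where the $q_\alpha$ are $S_m$ invariant.*

*Proof.* It is a polynomial in $x_m$ and in the power sums of $x_1,\ldots,x_{m-1}$. Those power sums equal $\pi_\alpha(x_1,\ldots,x_m)-x_m^\alpha$, which gives the expansion without the degree bound.

For a linear form $\ell$, the polynomial $\prod_{i\le m}(T-\ell(x_i))$ is monic, has invariant coefficients, and vanishes at $T=\ell(x_m)$. So $\ell(x_m)^m$ is a combination of lower powers with invariant coefficients. The powers $\ell^m$ span the forms of degree $m$, so every $x_m^\alpha$ with $|\alpha|\ge m$ can be reduced. ∎

The last entry of a polynomial orbital is invariant under $S_{n-1}$ and determines the other entries. Hence every polynomial orbital has the form
$$\phi=\sum_\alpha q_\alpha b_\alpha,\qquad q_\alpha\text{ invariant}.\tag{2}$$

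**Lemma 2.** *Every polynomial in $X$ is a combination, with invariant coefficients, of the monomials $x_1^{\alpha_0}x_2^{\alpha_1}\cdots x_n^{\alpha_{n-1}}$ with $|\alpha_j|\le j$.*

*Proof.* Apply Lemma 1 with $m=2$, then to the resulting coefficients with $m=3$, and so on. At each stage treat $x_{m+1},\ldots,x_n$ as parameters. ∎

*Proof (Theorem 2).* Antisymmetrize the expansion in Lemma 2. ∎

The same proof applies to $W=\prod_A S_A$, where $A$ runs over the blocks of a partition of $[n]$. It writes a $W$-antisymmetric polynomial as a combination, with $W$-invariant coefficients, of products of one such determinant for each block.

## 4 Smooth representation of antisymmetric functions

Throughout this section $s=s(n,r)$.

### 4.1 The lower bound

At a total collision, a determinant is more regular than its orbitals.

**Lemma 3.** *Let $d=1$ and let $F$ be a finite sum of $C^r$ determinants, of cost $\mathcal N$. There is a polynomial $P$ of degree at most $rn$ such that $F-P=o(|X|^s)$ as $X\to0$, and $|F-P|\lesssim\mathcal N|X|^s$ on $\mathbb B$.*

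*Proof.* It suffices to treat one determinant. Let $P_j$ be the Taylor polynomial of $\phi_j$ at $0$ of degree $r$. It is an orbital, and $\phi_j-P_j=o(|X|^r)$.

By (2), the wedge product of any $p$ polynomial orbitals is a combination of wedges $b_{a_1}\wedge\cdots\wedge b_{a_p}$ with distinct $a_i\in\mathbb N$. It is therefore $O(|X|^{\binom p2})$.

Set $P=\det[P_0,\ldots,P_{n-1}]$ and expand $F-P$ multilinearly. Each term has $p\le n-1$ polynomial columns and $n-p$ remainders, so it is $o(|X|^{\binom p2+r(n-p)})$. Now use (1). For the uniform bound, note that the coefficients of $P_j$ and the ratio $|\phi_j-P_j|/|X|^r$ are $\lesssim\|\phi_j\|_{C^r(\mathbb B)}$. ∎

*Proof (Theorem 1(i)).* Let
$$\psi(X)=|X|^{\,s-\frac12-\binom n2}\prod_{i<j}(x_{j,1}-x_{i,1}),\qquad \psi(0)=0.$$
It is antisymmetric, smooth off $0$, and homogeneous of degree $s-\frac12$. Hence it is $C^{s-1}$.

Restrict to particles on the first coordinate axis. Orbitals restrict to orbitals, so Lemma 3 applies to any representation of $\psi$. Along a ray of distinct particles $\psi=ct^{s-1/2}$ with $c\ne0$. This is not a polynomial plus $o(t^s)$. ∎

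### 4.2 A single determinant on the line

Let $d=1$, let $\psi\in C^s$ be antisymmetric, and put $u=\psi/\Delta$. In this subsection constants may also depend on $\psi$.

If $r\ge n-2$, it is enough to leave one particle out of the division. The orbital
$$\phi_i=\frac un\prod_{j\ne i}(x_i-x_j)\tag{3}$$
is $\pm\psi/n$ divided by only $\binom{n-1}2$ linear factors, so it is $C^r$ by (F1). Moreover,
$$\det[b_0,\ldots,b_{n-2},\phi]=\Delta\cdot\phi[\{1,\ldots,n\}]=\psi.$$

From now on assume $r\le n-2$. We will measure the singularity of $u$, build a $C^r$ determinant that vanishes more slowly than $\Delta$, and correct it by a rank one update.

For $A\subset[n]$ let $\bar x_A$ be the mean of its particles, and let $\delta_A^2=\sum_{i<j\in A}(x_i-x_j)^2$. Call $A$ *large* if $|A|\ge r+2$. Let $U$ be the set of configurations in which no $r+2$ particles coincide. On $U$ define
$$\delta=\Big(\sum_{|I|=r+2}\delta_I^{-2}\Big)^{-1/2},\qquad R=\prod_{j-i>r}(y_j-y_i),$$
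where $y_1\le\cdots\le y_n$ are the sorted positions. Then $\delta\in\mathcal S(\delta,\delta)$ and $\delta\le\min_{|I|=r+2}\delta_I\le2^n\delta$. In particular $\delta\asymp\operatorname{dist}(X,U^c)$. Exactly $s$ pairs satisfy $0<j-i\le r$, so $R$ has $\binom n2-s$ factors.

**Lemma 4.** *The function $u$ extends to a $C^r$ function on $U$. For $|\beta|\le r$, the quantity $R\,\delta^{|\beta|}|\partial^\beta u|$ is bounded on bounded sets, and tends to $0$ with $\delta$, uniformly on bounded sets.*

*Proof.* Cut the sorted configuration at all gaps of length at least $c\delta$. For small $c=c(n)$, every block has at most $r+1$ particles. So there is at least one cut, and pairs within a block satisfy $j-i\le r$. For each $k\in\{1,\ldots,r\}$, some pair $(i,i+k)$ crosses a given cut. Hence
$$\text{at most } s-r\text{ pairs are closer than }c\delta.\tag{4}$$
By (F1), $u$ is $C^r$ on $U$. It thus suffices to prove the estimates at configurations of distinct particles.

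Order the factors $\ell_1,\ell_2,\ldots$ of $\Delta$ by increasing absolute value at $X$, and let $u_q=\psi/(\ell_1\cdots\ell_q)$. By (F1), $u_q\in C^{s-q}$ for $q\le s$. Put
$$\varepsilon(X)=\max\{|\partial^\beta u_q(X)|:\ q+|\beta|=s,\ |\beta|\le r\}.$$
For $q+|\beta|\ge s$ and $|\beta|\le r$ we claim
$$|\partial^\beta u_q|\lesssim\varepsilon\prod_{l=s-|\beta|+1}^{q}|\ell_l|^{-1}.$$
This follows by induction on $q+|\beta|$ from the identity
$$\ell_q\,\partial^\beta u_q=\partial^\beta u_{q-1}-\sum_i\beta_i\,(\partial_i\ell_q)\,\partial^{\beta-e_i}u_q.$$
Indeed, by the ordering, every term on the right is $\lesssim\varepsilon\prod_{l=s-|\beta|+1}^{q-1}|\ell_l|^{-1}$. Taking $q=\binom n2$ and using (4) gives
$$R\,\delta^{|\beta|}|\partial^\beta u|\lesssim\varepsilon\cdot\frac{R}{\prod_{l>s}|\ell_l|}.\tag{5}$$
The first factor is locally bounded and the second is at most $1$.

Now let $X\to X^*\notin U$ along a sequence with a fixed ordering of the factors. Suppose $q^*$ factors vanish at $X^*$. If $q^*\le s$, the second factor in (5) tends to $0$, because $R\to0$ and the denominator does not.

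If $q^*>s$, then for $q\le s$ the function $u_q$ vanishes on $q^*-q>s-q$ distinct hyperplanes through $X^*$. Its Taylor polynomial of degree $s-q$ at $X^*$ vanishes on them too, and so is zero. Thus $\varepsilon\to0$. Compactness finishes the proof. ∎

Let $N$ be the number of pairs $(A,j)$ with $A$ large and $r<j<|A|$. Lemma 4 provides a smooth increasing function $\eta>0$ on $(0,\infty)$ such that
$$|\partial^\beta u|\lesssim\eta(\delta)^N R^{-1}\delta^{-|\beta|},\qquad|\beta|\le r.\tag{6}$$
We may take $\eta(0+)=0$, with $\eta(t)/t$ nonincreasing and $|\eta^{(k)}(t)|\lesssim\eta(t)t^{-k}$; see Appendix A. For $j>r$, the function $\tau_j(t)=t^{r-j}\eta(t)$ is then nonincreasing.

**Lemma 5.** *There is a matrix $B$ of $C^r$ orbitals $B_0,\ldots,B_{n-1}$ such that, on $U$:*

*(a) $\det B=\Lambda\Delta$, where $\Lambda$ is invariant, $\Lambda\in\mathcal S(\Lambda,\delta)$, and $\Lambda\gtrsim\eta(\delta)^N/R$;*

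*(b) $B_k[I]\in\mathcal S(\eta(\delta)/\delta,\delta)$ whenever $|I|=r+2$.*

*Proof.* **Isolated clusters.** Fix a smooth $\varphi\ge1$ with $\varphi(t)=t^{-1/2}$ for small $t$ and $\varphi(t)=1$ for $1/9\le t\le\infty$. For large $A$ define, on $\{\delta_A>0\}$,
$$t_A=\delta_A^2\Big(1+\sum_{i\notin A}(x_i-\bar x_A)^{-2}\Big),\qquad\lambda_A=\varphi(t_A),\qquad\Gamma_A=\lambda_A\delta_A.$$
Then $\lambda_A\in\mathcal S(\lambda_A,\delta_A)$, and
$$\Gamma_A\asymp\max\Big(\delta_A,\ \min\big(1,\min_{i\notin A}|x_i-\bar x_A|\big)\Big).\tag{7}$$
In particular $\Gamma_A\lesssim1$, and $\Gamma_A\lesssim\delta_{A'}$ for every $A'\supsetneq A$.

Call $A$ *active* if $t_A<1/9$. Every particle outside an active set is farther than $2\delta_A$ from every particle inside. Two active sets are therefore nested or disjoint, since otherwise both $\delta_{A'}>2\delta_A$ and $\delta_A>2\delta_{A'}$ would hold.

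**The construction.** For $r<j<|A|$ put
$$\mu_{A,j}=\frac{\tau_j(\delta_A)}{\tau_j(\Gamma_A)}=\lambda_A^{\,j-r}\,\frac{\eta(\delta_A)}{\eta(\Gamma_A)}\ \ge1.$$
This lies in $\mathcal S(\mu_{A,j},\delta_A)$, and equals $1$ if $A$ is not active.

For distinct particles define a linear map $M_A$ of $\mathbb R^n$ as follows. It fixes the entries outside $A$. It writes the entries in $A$ as $\sum_{j<|A|}c_j(x_i-\bar x_A)^j$, and multiplies $c_j$ by $\mu_{A,j}$ for each $j>r$. Apply all the $M_A$ to $[b_0,\ldots,b_{n-1}]$, in order of decreasing $|A|$, and call the result $B$. Then
$$\det B=\Lambda\Delta,\qquad\Lambda=\prod_{A,j}\mu_{A,j}\in\mathcal S(\Lambda,\delta).$$

**Smoothness.** Fix a column $k$. By downward recursion on $|A|$ define
$$E_A(x)=\sum_{r<j<|A|}e_{A,j}\,(x-\bar x_A)^j,\qquad e_{A,j}=(\mu_{A,j}-1)\,c_{A,j}.$$
Here $\sum_jc_{A,j}(x-\bar x_A)^j$ is the remainder of $P_A(x)=x^k+\sum_{A'\supsetneq A}E_{A'}(x)$ modulo $\prod_{i\in A}(x-x_i)$. Since active sets are nested or disjoint,
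$$B_{ik}=x_i^k+\sum_{A\ni i}E_A(x_i).\tag{8}$$
This formula shows that $B_k$ is equivariant. We prove by the same recursion that, on $\{\delta_A>0\}$,
$$e_{A,j}\in\mathcal S(\tau_j(\delta_A),\delta_A).\tag{9}$$

Let $p_j$, $j>r$, be the coefficient of $(x-\bar x_A)^j$ in $P_A$. As $|\bar x_A-\bar x_{A'}|\le\delta_{A'}$, the contribution of $E_{A'}$ to $p_j$ lies in $\mathcal S(\tau_j(\delta_{A'}),\delta_{A'})$. By (7), $p_j\in\mathcal S(\tau_j(\Gamma_A),\delta_A)$.

Taking the remainder gives $c_{A,j}=\sum_{j'\ge j}p_{j'}h_{j',j}$, where $h_{j',j}$ is a homogeneous polynomial of degree $j'-j$ in the $x_i-\bar x_A$, $i\in A$. Since $\delta_A\le\Gamma_A$, we get $c_{A,j}\in\mathcal S(\tau_j(\Gamma_A),\delta_A)$. Multiplying by $\mu_{A,j}-1$ proves (9).

Thus $E_A(x_i)\in\mathcal S(\eta(\delta_A)\delta_A^r,\delta_A)$ for $i\in A$. By (F2) and (8), $B$ extends to a $C^r$ map on $\mathbb R^n$.

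**Part (a).** For $t\in(0,1)$, cut the sorted configuration at all gaps longer than $t$. If a large set $A$ is one of the blocks, then $\delta_A\lesssim t\lesssim\Gamma_A$ by (7). Such a block contains $\binom{|A|-r}2$ pairs with $j-i>r$, and smaller blocks contain none. Therefore
$$\log\frac1R\le\int_0^1\#\{(i,j):j-i>r,\ y_j-y_i\le t\}\,\frac{dt}t\le\sum_{A\text{ large}}\binom{|A|-r}2\log\lambda_A+O(1).$$
Since $\sum_{r<j<|A|}(j-r)=\binom{|A|-r}2$, this says $\prod_{A,j}\lambda_A^{j-r}\gtrsim1/R$. Each of the $N$ remaining factors $\eta(\delta_A)/\eta(\Gamma_A)$ of $\Lambda$ is $\gtrsim\eta(\delta)$.

**Part (b).** The term $x_i^k$ in (8) contributes a polynomial to $B_k[I]$, and $1\lesssim\eta(\delta)/\delta$. A set $A$ that meets $I$ contributes the divided difference over $I\cap A$ of the function
$$E_A(x)\Big/\prod_{i\in I\setminus A}(x-x_i).$$
Near the support of the coefficients $e_{A,j}$, particles outside $A$ are at least $\delta_A$ from the convex hull of the particles in $A$. By (9) and the Hermite–Genocchi formula, the contribution lies in $\mathcal S(\eta(\delta_A)/\delta_A,\delta_A)$. As $\delta\le\delta_A$, it also lies in $\mathcal S(\eta(\delta)/\delta,\delta)$. ∎

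*Proof (Theorem 1(ii)).* By (6) and Lemma 5(a), the invariant function $g=u/\Lambda$ is $C^r$ on $U$ and satisfies $|\partial^\beta g|\lesssim\delta^{-|\beta|}$ for $|\beta|\le r$. It remains to multiply $\det B$ by $g$ while changing $B$ only by $o(\delta^r)$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Put $\delta'=2^n\delta$. For $|I|=r+2$ and large $A$ define
$$\omega_I=\chi\Big(\frac{\delta_I}{\delta'}\Big),\qquad\omega'_A=\chi\Big(\frac{\delta_A}{4n^2\delta'}\Big)\prod_{i\in A,\,j\notin A}\Big(1-\chi\Big(\frac{x_i-x_j}{2\delta'}\Big)\Big).$$
These weights lie in $\mathcal S(1,\delta)$. Define an orbital $\xi$ on $U$ and a linear functional $\mathcal L$ by
$$\xi_i=\sum_{A\ni i}\omega'_A\,(x_i-\bar x_A)^{r+1}\in\mathcal S(\delta^{r+1},\delta),\qquad\mathcal L(f)=\sum_{|I|=r+2}\omega_I\,f[I].$$

If $\omega_I\omega'_A\ne0$, then $I$ is contained in $A$ or disjoint from it. Hence $\mathcal L(\xi)=\sum_{I\subset A}\omega_I\omega'_A$. This sum is at least $1$: take $I$ minimizing $\delta_I$, and let $A$ be the block containing $I$ after cutting at all gaps of length at least $4\delta'$. Both weights then equal $1$.

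Now set
$$\phi_k=B_k+(g-1)\,\frac{\mathcal L(B_k)}{\mathcal L(\xi)}\,\xi,\qquad k=0,\ldots,n-1.$$
The added term is equivariant. By Lemma 5(b), its derivatives of order $|\beta|\le r$ are $\lesssim\eta(\delta)\delta^{r-|\beta|}$, so by (F2) it extends to a $C^r$ orbital. For distinct particles,
$$\det[\phi_0,\ldots,\phi_{n-1}]=\det\Big(\mathrm{Id}+(g-1)\frac{\xi\,\mathcal L}{\mathcal L(\xi)}\Big)\det B=g\Lambda\Delta=\psi.$$
The identity holds everywhere by continuity. ∎

### 4.3 Particles in higher dimensions

For $d>1$ there is no common factor $\Delta$ to divide by. Instead we remove the Taylor expansion of $\psi$ along one collision stratum at a time.

The Taylor coefficients are less smooth than $\psi$, so we mollify them at a variable scale, a standard device (cf. Hörmander, 1983, §1.3). Let $\kappa$ be a smooth compactly supported kernel with integral $1$ and vanishing moments of orders $1,\ldots,s$. Set
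$$\mathcal Ea(w,\zeta)=\int a(w+|\zeta|y)\,\kappa(y)\,dy.$$

**Lemma 6.** *Let $a(w)$ be $C^k$ with compact support, where $k\le s$, and let $h(\zeta)$ be a homogeneous polynomial of degree $j$. Then $h\,\mathcal Ea$ is $C^{\min(s,k+j)}$, with norm at most $C_h\|a\|_{C^k}$ on a fixed bounded set. If $k+j\ge s$, its $\zeta$-derivatives of order at most $s$ at $\zeta=0$ are those of $h(\zeta)a(w)$.*

The proof is in Appendix B. Let $Y_m$ be the set of configurations with at most $m$ distinct positions. Thus $Y_0$ is empty and $Y_n$ is the whole space.

**Lemma 7.** *Let $1\le m\le n$, and let $\psi\in C^s$ be antisymmetric and $s$-flat on $Y_{m-1}$. There is a function $F\in C^s$ such that $\psi-F$ is $s$-flat on $Y_m$, and $F$ is a sum of $C^r$ determinants whose number is bounded in terms of $n,d,r$.*

*Proof.* Let $p=\min(r,n-1)$, so that $s=\binom p2+r(n-p)$.

**Localization.** Put $Z=Y_m\setminus Y_{m-1}$ and $\rho(X)=c\min(1,\operatorname{dist}(X,Y_{m-1}))$, with $c=c(n,d)$ small. We use a Whitney cover (Stein, 1970, Chapter VI). Choose a maximal family of points $X_\nu\in Z$ such that the sets $S_n\cdot\mathrm{Ball}(X_\nu,\rho_\nu/4)$ are disjoint, where $\rho_\nu=\rho(X_\nu)$.

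Since $\rho$ is $c$-Lipschitz, the sets with radius $2\rho_\nu/3$ cover $Z$. By volume comparison, each $U_\nu=S_n\cdot\mathrm{Ball}(X_\nu,2\rho_\nu)$ meets a bounded number of the others. There are invariant functions $\chi_\nu\in\mathcal S(1,\rho_\nu)$, supported in $S_n\cdot\mathrm{Ball}(X_\nu,\rho_\nu)$, whose sum is $1$ near $Z$. All constants are uniform in $\nu$.

Fix $\nu$ and write $\rho=\rho_\nu$. The particles of $X_\nu$ form $m$ clusters $A$, at positions $c_A$. We may assume that the clusters are consecutive blocks of indices. Let $W=\prod_AS_A$. For small $c$ the following hold:

- The ball $D=\mathrm{Ball}(X_\nu,2\rho)$ is preserved by $W$ and is disjoint from its other images under $S_n$.
- There is a unit linear form $\ell$ with $|\ell(c_A-c_{A'})|\ge8\rho$ for all $A\ne A'$. Indeed, $|c_A-c_{A'}|\ge\rho/(c\sqrt n)$, so a random $\ell$ works with positive probability.

On $D$ use the coordinates $w_A=(\bar x_A-c_A)/\rho$ and $\zeta_i=(x_i-\bar x_A)/\rho$ for $i\in A$. Then $Z\cap D=\{\zeta=0\}$. Write
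$$\chi_\nu\psi=\epsilon_\nu\,\rho^s f(w,\zeta),\qquad\|f\|_{C^s}\le1,$$
with $\epsilon_\nu\ge0$ minimal. By flatness and Taylor's theorem, $\epsilon_\nu\to0$ as $X_\nu$ tends to a point of $Y_{m-1}$.

**Matching the Taylor expansion.** The Taylor polynomial of $f$ in $\zeta$ of degree $s$ is $\sum_ha_h(w)h(\zeta)$. Here $h$ runs over a fixed homogeneous basis of the $W$-antisymmetric polynomials of degree at most $s$, and $a_h$ is bounded in $C^{s-\deg h}$. When $m=n$ there is no variable $\zeta$, and the sum is just $f$.

Let $\theta\in\mathcal S(1,\rho)$ be a radial cutoff, supported in $D$ and equal to $1$ on $\mathrm{Ball}(X_\nu,\rho)$. Define
$$F_\nu=\epsilon_\nu\,\rho^s\,\theta^{\,n-p}\sum_hh\,\mathcal Ea_h$$
on $D$. Extend it antisymmetrically to $U_\nu$, and by zero elsewhere. By Lemma 6, $|\partial^\beta F_\nu|\lesssim\epsilon_\nu\rho^{s-|\beta|}$ for $|\beta|\le s$, and $\chi_\nu\psi-F_\nu$ is $s$-flat on $Z$. By (F2), $F=\sum_\nu F_\nu$ is $C^s$ and $s$-flat on $Y_{m-1}$. Hence $\psi-F$ is $s$-flat on $Y_m$.

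**Writing $F_\nu$ with determinants.** Apply Theorem 2 for the group $W$ and take homogeneous parts. Each $h$ is a sum of terms
$$q(\zeta)\prod_A\det\big(\zeta_i^{\alpha_j}\big)_{i\in A,\ j:\,A(j)=A},\qquad\deg q+\sum_j|\alpha_j|=\deg h,\tag{10}$$
with $q$ homogeneous and $W$-invariant. The columns $j=0,\ldots,n-1$ are numbered cluster by cluster, and $A(j)$ is the cluster of column $j$. If $n_A$ is the number of particles in clusters before $A$, then $n_{A(j)}+|\alpha_j|\le j$. Define
$$\Pi_A(x)=\prod_{A'<A}\ \prod_{i\in A'}\frac{\ell(x-x_i)}{\ell(c_A-c_{A'})},\qquad Q_j(x)=\Pi_{A(j)}(x)\Big(\frac{x-\bar x_{A(j)}}\rho\Big)^{\alpha_j}.$$
Let $v_j=(Q_j(x_i))_i$, except that for $j\ge p$ we set the entries outside $A(j)$ to zero.

The polynomial $\Pi_A$ vanishes at the particles of earlier clusters, so $[v_0,\ldots,v_{n-1}]$ is block triangular. Its determinant is the product of determinants in (10), multiplied by $\Omega=\prod_A\prod_{i\in A}\Pi_A(x_i)$. Every linear factor of $\Omega$ lies in $[\frac12,\frac32]$ on $D$. Thus $1/\Omega\in\mathcal S(1,\rho)$, and it is $W$-invariant.

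The polynomial $Q_j$ has degree at most $j$ in $x$. It equals $\rho^{-j}$ times a polynomial in $(x,X)$ that has bounded coefficients and is $W$-invariant in $X$. We can therefore expand each of the first $p$ columns in the fixed orbitals $b_\gamma$, $|\gamma|\le j$, at a total cost of $\rho^{-\binom p2}$. On $D$, the function $F_\nu$ becomes a sum of boundedly many terms
$$\epsilon_\nu\,\rho^{\,r(n-p)}\,\theta^{\,n-p}\;t\,q\,\mathcal Ea_h\;\det[b_{\gamma_0},\ldots,b_{\gamma_{p-1}},v_p,\ldots,v_{n-1}],\tag{11}$$
where $t\in\mathcal S(1,\rho)$ is $W$-invariant.

**Distributing the scalar factor.** Multiply each of $v_p,\ldots,v_{n-1}$ by $\epsilon_\nu^{1/(n-p)}\rho^r\theta$. Choose $j^*\ge p$ with $|\alpha_{j^*}|$ maximal, and multiply that column also by $t\,q\,\mathcal Ea_h$.

By Lemma 6, $q\,\zeta_i^{\alpha_{j^*}}\mathcal Ea_h$ is bounded in $C^r$ in the coordinates $(w,\zeta)$, provided that
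$$(s-\deg h)+\deg q+|\alpha_{j^*}|\ge r.$$
This is clear if $|\alpha_{j^*}|\ge r$. Otherwise $|\alpha_j|<r$ for all $j\ge p$, and by (10) the left side equals
$$s-\sum_{j\ne j^*}|\alpha_j|\ \ge\ s-\binom p2-(n-p-1)r=r.\tag{12}$$
The last $n-p$ columns are now $W$-equivariant and supported in $D$. They extend to $C^r$ orbitals supported in $U_\nu$. Their derivatives of order $|\beta|\le r$ are $\lesssim\epsilon_\nu^{1/(n-p)}\rho_\nu^{r-|\beta|}$.

**Summing over $\nu$.** Split the indices $\nu$ into boundedly many classes, such that the $U_\nu$ within a class are disjoint. Then split the terms (11) of a class into boundedly many groups. In each group all terms share $(\gamma_0,\ldots,\gamma_{p-1})$, and each $\nu$ occurs at most once.

Within a group, sum each of the last $n-p$ columns over $\nu$. By (F2) these sums are $C^r$ orbitals. Because the supports are disjoint, the resulting determinant is the sum of the terms in the group. ∎

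*Proof (Theorem 1(iii)).* Apply Lemma 7 for $m=1,\ldots,n$, each time replacing $\psi$ by $\psi-F$. The final remainder is flat on the whole space, so it is zero. ∎

We turn to the corollaries.

*Proof (Corollary 1).* In Lemma 7, both $\epsilon_\nu$ and $\|F\|_{C^s}$ are at most a constant times $\|\psi\|_{C^s}$, with norms taken over the whole space. So the representation in Theorem 1(iii) has cost $\lesssim\|\psi\|_{C^s}$.

Given $\|\psi\|_{C^k}\le1$, convolve it at scale $\rho\asymp\epsilon^{1/k}$ with a smooth, compactly supported radial kernel of integral $1$ whose moments of orders $1,\ldots,k$ vanish. The result is antisymmetric, lies within $\epsilon$ of $\psi$, and has $C^s$ norm $\lesssim\rho^{k-s}$. This gives the upper bound.

For the lower bound, restrict to particles on an axis. Fix a smooth antisymmetric $\psi_0$, supported in the interior of $\mathbb B$, with $\|\psi_0\|_{C^k}=1$ and nonzero restriction. Let $\psi=\rho^k\psi_0(\cdot/\rho)$. On the ball of radius $\rho$, its restriction has uniform distance $c\rho^k$ from the polynomials of degree at most $rn$, for a constant $c>0$. By Lemma 3, an $\epsilon$-approximation of cost $\mathcal N$ satisfies $c\rho^k\le\epsilon+C\mathcal N\rho^s$. Choose $\rho$ with $c\rho^k=2\epsilon$. ∎

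*Proof (Corollary 2).* Let $s$ now denote the minimum in the statement, attained at $p$, and put $n'=n/2$. Identify skew-symmetric matrices with elements of $\bigwedge^2\mathbb R^n$, so that $\operatorname{Pf}(G)=G^{\wedge n'}/n'!$.

For necessity take $d=1$. Applying Lemma 1 twice shows that an equivariant polynomial $G$ is a combination of the $b_a\wedge b_{a'}$ with invariant coefficients. A wedge of $l$ such maps is therefore $O(|X|^{\binom{2l}2})$. The proofs of Lemma 3 and Theorem 1(i) now apply with the new $s$.

For sufficiency, repeat the proof of Lemma 7 with $2p$ polynomial columns and the cutoff $\theta^{n'-p}$. Pair consecutive columns by the wedge product. Multiply each of the last $n'-p$ pairs by $\epsilon_\nu^{1/(n'-p)}\rho^r\theta$, and put $t\,q\,\mathcal Ea_h$ on the one with the largest $|\alpha_j|+|\alpha_{j+1}|$. The bound (12) becomes $s-\binom{2p}2-(n'-p-1)r=r$.

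This writes $\psi$ as a finite sum of products $G_1\wedge\cdots\wedge G_{n'}$ of $C^r$ equivariant maps. Each product equals $\sum_{J\subset[n']}(-1)^{n'-|J|}\operatorname{Pf}\big(\sum_{j\in J}G_j\big)$. ∎

## 5 Examples

**Three particles.** Let $n=3$ and $d=1$. The function $\Delta/|X|^{3/2}$ is $C^1$, and it is not a finite sum of $C^1$ determinants. This is the smallest case in which Hutter's question has a negative answer. In contrast, formula (3) represents every antisymmetric $C^2$ function by one $C^1$ determinant.

**Twice differentiable orbitals.** The table lists the number of derivatives of the target that guarantees a $C^2$ representation. The last two columns are optimal in every dimension.

| Particles $n$ | Division by $\Delta$ (Hutter, 2020; $d=1$) | Determinants (Theorem 1) | Pfaffians (Corollary 2) |
|---|---|---|---|
| 4 | 8 | 5 | 3 |
| 10 | 47 | 17 | 9 |
| 30 | 437 | 57 | 29 |

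In each row the Pfaffian threshold is strictly lower. So some finite linear combinations of $C^2$ Pfaffians are not finite sums of $C^2$ determinants.

## 6 Conclusions

We determined how many derivatives guarantee that an antisymmetric function has an exact representation with $C^r$ orbitals. The number is $r+\sum_{j\le n-2}\min(j,r)$, and it does not depend on the spatial dimension. On the line a single determinant attains it, so extra determinants do not lower the threshold there. For $d>1$ our construction uses a large number of determinants, which we have not tried to minimize.

## A Choice of the modulus

Let $\omega_m(t)$ be the supremum of $R\,\delta^{|\beta|}|\partial^\beta u|$ over $|\beta|\le r$, $|X|\le m$ and $0<\delta\le t$. By Lemma 4, each $\omega_m$ is bounded and tends to $0$ with $t$. The same holds for $\omega=\sum_{m\ge1}2^{-m}\min(1,\omega_m)$, and $\omega_m\le C_m\omega$.

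Let $\eta_0(t)$ be $t$ plus the least concave majorant of $\omega^{1/N}$. It is concave and increasing, with $\eta_0(0+)=0$. Put $\eta(t)=\int\eta_0(ty)\kappa_0(y)\,dy$, where $\kappa_0$ is a smooth probability density supported in $[1,2]$.

Then $\eta$ is smooth, concave and increasing, and $\eta_0\le\eta\le2\eta_0$. This gives (6) and the monotonicity of $\eta(t)/t$. Substituting $y'=ty$ and differentiating the kernel gives $|\eta^{(k)}(t)|\lesssim\eta(t)t^{-k}$.

## B Proof of Lemma 6

The operator $\mathcal E$ fixes polynomials in $w$ of degree at most $s$. For $\zeta\ne0$ it is integration against the kernel $|\zeta|^{-\dim w}\kappa((y-w)/|\zeta|)$.

Fix $(w,\zeta)$ with $\zeta\ne0$, and let $T$ be the Taylor polynomial of $a$ at $w$ of degree $k$. Write $\mathcal Ea=T+\mathcal E(a-T)$ and differentiate the kernel in the second term. This gives
$$|\partial^\beta\mathcal Ea|\lesssim\|a\|_{C^k}\big(1+|\zeta|^{k-|\beta|}\big).$$
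By the Leibniz rule, all derivatives of $h\,\mathcal Ea$ of order at most $k+j$ are at most $C_h\|a\|_{C^k}$ on the given bounded set, off $\{\zeta=0\}$.

If $a$ is smooth, the same argument with $T$ of degree $s$ gives $\partial^\beta(\mathcal Ea-a)=O(|\zeta|^{s+1-|\beta|})$ for $|\beta|\le s$. By (F2), $\mathcal Ea-a$ is $C^s$ and $s$-flat on $\{\zeta=0\}$. This proves the lemma for smooth $a$. The general case follows from the norm bound, by approximating $a$ in $C^k$ with smooth functions. ∎
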